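# A Short Convergence Proof for the Distributed Actor-Critic Algorithm under Uniformly Independent Features, Scheduled Communication and Uniform Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Pennesi and Paschalidis for their distributed actor-critic method on a finite Markov decision process. It covers the TD(1) critic, the TD(λ) critic with λ near one, directed networks with bounded delays, and agent-dependent stepsizes. The printed statement needs correction. Its condition on the actor's normalization cannot hold at the origin, and after this is repaired three hypotheses must be added: uniformly independent features, a communication schedule fixed in advance, and mixing that is uniform over the policies. We prove the theorem under these hypotheses, and show by examples with the TD(1) critic that it is false if any one of them is deleted.**

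***Index Terms*—Actor-critic methods, consensus, eligibility traces, stochastic approximation.**

## I. INTRODUCTION

We study a team of agents that share a finite Markov decision process and a parametrized family of policies, and that seek a parameter with high average reward. In the *Distributed Actor-Critic (D-AC)* method of Pennesi and Paschalidis [1], each agent evaluates its policy along its own trajectory. It then takes an approximate gradient step and averages its parameter with those received from its neighbors. The main theorem of [1] asserts that the norm of the reward gradient has lower limit zero under a TD(1) critic, and an arbitrarily small lower limit under a suitable TD(λ) critic.

The argument in [1] is a reduction to the single-agent theorem of Konda and Tsitsiklis [2] and to the consensus estimates of [3]. Most of the work is in [2], which uses a theory of linear iterations driven by slowly varying Markov chains [4]. One adjoins the eligibility trace to the chain, solves Poisson equations for the enlarged chain, proves that the critic is bounded, and then proves that it tracks its target.

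We know of no other proof of the theorem. The finite-time analyses in [5], [6] treat one agent with a projected TD(0) critic. The policy-consensus result in [7] assumes bounded iterates. The projection-free theory in [8] requires the slow dynamics to have a globally stable equilibrium.

Our main contribution is a direct proof whose only probabilistic tools are Doob's inequality and the convergence of $L^2$-bounded martingales. It rests on two observations.

1. *The critic need not be shown to be bounded or to converge.* If $e$ is its error, the increments of $\ln(1+\|e\|^2)$ involve only a normalized error, which is bounded by construction. One summation shows that the normalized error is small on average, and the actor needs no more.
2. *The trace need not be treated as a state.* A telescoping identity removes it from the averages we need.

We do not prove the statement exactly as printed in [1]. That statement is vacuous, because no function meets its normalization condition. After the natural repair it is false without further hypotheses. We add uniform independence of the features, a deterministic communication schedule and uniform mixing (Assumption D), and obtain both conclusions of [1] in a stronger, time-averaged form. None of the three hypotheses can be deleted from the theorem.

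Several ingredients are borrowed. The common parameter $y_k$ is from [3], and averaging through the Poisson equation is classical [9]. The mean TD update and the rescaling of the average reward estimate follow [10], [2], as does the idea of bounding the critic's bias by $O(1-\lambda)$. Our trace identity is a form of the familiar equivalence between the forward and backward views of TD learning. Studying a linear system through its log-norm and direction is standard for Lyapunov exponents [11]. Conditioning several steps back is the mixingale device of [12].

Sec. II treats a fixed policy. Sec. III states the algorithm and proves the theorem. Sec. IV gives the counterexamples and is not needed for the proof. Conclusions are in Sec. V.

**Notational Conventions:** A prime is a transpose. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, or the matrix norms they induce. Functions on a finite set are columns, distributions are rows, and $\mathbf 1$ is the constant function. The letter $C$ and the symbol $O(\cdot)$ involve deterministic constants that may change from line to line. A function of $\theta$ is *regular* if it is bounded and Lipschitz. Sums, products and bounded inverses of regular functions are regular.

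## II. PRELIMINARIES

Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions, with transition probabilities $p(y|x,u)$ and reward $c(x,u)$. The policy with parameter $\theta\in\mathbb R^n$ picks $u$ at $x$ with probability $\mu_\theta(u|x)$. Write $\psi_\theta(x,u)=\nabla\ln\mu_\theta(u|x)$, and let $P[\theta]$ be the transition matrix of the state. The first assumption is that of [1].

**Assumption A**

(a) All the probabilities $\mu_\theta(u|x)$ are positive.

(b) They are twice differentiable in $\theta$, and $\psi_\theta$ and its derivative are bounded.

(c) For each $\theta$, the state chain and the state-action chain are irreducible and aperiodic.

(d) There are $L$, $x^*$ and $\epsilon_0>0$ with $\sum_{k=1}^L(P[\theta_1]\cdots P[\theta_k])_{xx^*}\ge\epsilon_0$ for all $x$ and all $\theta_1,\dots,\theta_L$.

We work with the state-action chain. Its transition matrix is
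$$P_\theta\big((x,u),(y,v)\big)=p(y|x,u)\,\mu_\theta(v|y),$$
its stationary distribution is $\eta_\theta$, and the average reward is $\bar\alpha(\theta)=\eta_\theta c$. Define
$$\langle f,g\rangle_\theta=\eta_\theta(fg),\qquad \nu_\theta f=\sum_u\mu_\theta(u|x^*)f(x^*,u),$$
componentwise if $f$ is vector-valued. Let $\chi$ be multiplication by $1\{x\ne x^*\}$. We omit $\theta$ when it is clear. Since $\psi$ has mean zero at every state, $\eta\psi=\nu\psi=0$.

The next lemma collects standard facts. Formula (3) is the gradient formula of [13].

**Lemma II.1** *Under Assumption A, $R=(I-P\chi)^{-1}$ exists, and $R$, $\eta$, $Q=R(c-\bar\alpha\mathbf 1)$ and $\nabla\bar\alpha$ are regular. Moreover,*
$$R(I-P)=I-\mathbf 1\nu,\tag{1}$$
$$(I-P)Rf=f\quad\text{whenever }\eta f=0,\tag{2}$$
$$\nabla\bar\alpha=\langle\psi,Q\rangle.\tag{3}$$

*Proof:* By A(b), $P$, $\nu$ and $\psi$ are regular. By A(d), $\|(P\chi)^{L+1}\|_\infty\le1-\epsilon_0/L$. Thus $R=\sum_{l\ge0}(P\chi)^l$ is bounded, and hence regular.

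Put $q(x,u)=p(x^*|x,u)$. Then $I-P=(I-P\chi)-q\nu$ and $q=(I-P\chi)\mathbf 1$, which gives (1). Hence $\nu R(I-P)=0$, so $\eta=\nu R/(\nu R\mathbf 1)$. The denominator is at least one, so $\eta$ and $Q$ are regular.

Next, $(I-P)Rf=f-q\,\nu Rf$. If $\eta f=0$, applying $\eta$ gives $\nu Rf=0$, since $\eta q>0$. This proves (2).

Finally, differentiate $(I-P)Q=c-\bar\alpha\mathbf 1$ and apply $\eta$. This gives $\nabla\bar\alpha=\eta(\nabla P)Q=\eta P(\psi Q)=\langle\psi,Q\rangle$, which is regular. ∎

## III. THE DISTRIBUTED ACTOR-CRITIC (D-AC) METHOD

At time $k$, agent $i\in\{1,\dots,N\}$ holds a parameter $\theta^i_k$ and occupies a state-action pair $W^i_k=(X^i_k,U^i_k)$. Let $\mathcal F_k$ be the history of all agents up to time $k$, and write $E_k=E[\,\cdot\,|\mathcal F_k]$. Given $\mathcal F_k$, the pair $W^i_{k+1}$ has distribution $P_{\theta^i_k}(W^i_k,\cdot)$. Initial values are arbitrary and deterministic.

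### A. Critic update

The critic uses features $\phi_\theta(x,u)\in\mathbb R^m$. With the agent index suppressed, it computes
$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k\big(c(W_{k+1})-\alpha_k\big),\\
r_{k+1}&=r_k+\gamma_kd_kz_k,\\
d_k&=c(W_k)-\alpha_k+r_k'\phi_{\theta_k}(W_{k+1})-r_k'\phi_{\theta_k}(W_k),\\
z_{k+1}&=\Lambda(W_{k+1})z_k+\phi_{\theta_k}(W_{k+1}).
\end{aligned}\tag{4}$$
For TD(λ), $\Lambda$ is the constant $\lambda\in(0,1)$. For TD(1), $\Lambda(x,u)=1\{x\ne x^*\}$, and we set $\lambda=1$. We also write $\Lambda$ for multiplication by this function.

### B. Actor update

Let $T^{ij}$ be the set of times at which $i$ hears from $j$, assumed empty or infinite. Let $t^{ij}(k)$ be the sending time of the message heard at time $k$, with $t^{ii}(k)=k$. The actor computes
$$\theta^i_{k+1}=\sum_jA^{ij}_k\theta^j_{t^{ij}(k)}+\beta^i_ks^i_k,\qquad
s^i_k=\Gamma(r^i_k)\,\big((r^i_k)'\phi_{\theta^i_k}(W^i_{k+1})\big)\,\psi_{\theta^i_k}(W^i_{k+1}).\tag{5}$$
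The matrices $A^{ij}_k$ are diagonal and nonnegative, with $\sum_jA^{ij}_k=I$. For $j\neq i$ they vanish unless $k\in T^{ij}$.

### C. Convergence

Call $(j,i)$ an edge if $T^{ij}$ is infinite. Assumption B is again that of [1].

**Assumption B**

(a) The resulting directed graph is strongly connected.

(b) For some $\omega>0$, $A^{ii}_k\ge\omega I$ for all $k$, and $A^{ij}_k\ge\omega I$ for $k\in T^{ij}$.

(c) Successive transmissions along an edge are at most $B$ steps apart.

(d) No message is delayed by more than $B_0$ steps.

**Assumption C**

(a) For each $i$, the sequences $\beta^i_k$ and $\gamma^i_k$ are positive, deterministic, nonincreasing, square summable and not summable, and $\beta^i_k/\gamma^i_k\to0$.

(b) $\Gamma$ is positive and continuous, and $r\mapsto\Gamma(r)r$ is bounded and Lipschitz.

Part (a) is weaker than in [1], which asks for $\sum_k(\beta^i_k/\gamma^i_k)^d<\infty$ for some $d>0$. In place of (b), [1] asks for positive constants with
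$$C_1\le\|r\|\Gamma(r)\le C_2,\qquad|\Gamma(r)-\Gamma(s)|\le\frac{C_2\|r-s\|}{1+\|r\|+\|s\|}.$$
The lower bound is impossible at $r=0$. The natural repair is to take $\Gamma>0$ and impose that bound only for $\|r\|\ge1$, which admits $\Gamma(r)=1/(1+\|r\|)$. The repaired condition implies (b), because $\Gamma\le\Gamma(0)+C_2$ and $\|\Gamma(r)r-\Gamma(s)s\|\le(\Gamma(r)+C_2)\|r-s\|$.

**Assumption D**

(a) *Features.* The map $\phi_\theta$ is regular, and the span of its components contains those of $\psi_\theta$. In the TD(1) case, $\nu_\theta\phi_\theta=0$. For some $\kappa\in(0,1]$,
$$\operatorname{Var}_{\eta_\theta}(r'\phi_\theta)\ge\kappa\|r\|^2\qquad\text{for all }r,\theta.$$

(b) *Schedule.* The $A^{ij}_k$, $T^{ij}$ and $t^{ij}(k)$ are deterministic.

(c) *Mixing.* $\sup_\theta\|P_\theta^l-\mathbf 1\eta_\theta\|_\infty\to0$ as $l\to\infty$.

The features of [1] are $\phi=(\psi,1\{x\neq x^*\})$, where the distinguished state $0$ of that paper is taken as $x^*$. For them, only the variance bound in (a) is a restriction. Uniform independence of the features is also assumed in the theorem of [2] that [1] invokes. Part (b) is how we read [1], where the schedule appears as given data. Part (c) is a uniform version of A(c), and is assumed in [5], [6] as well.

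**Theorem III.1 (Distributed Actor-Critic)** *Let Assumptions A–D hold, and put $\beta_k=\sum_i\beta^i_k$ and $S_K=\sum_{k<K}\beta_k$. There are constants $\lambda_0<1$ and $C_0$ such that, for every $\lambda\in[\lambda_0,1]$, w.p.1 and for all $i,j$, we have $\theta^i_k-\theta^j_k\to0$ and*
$$\limsup_{K\to\infty}\frac1{S_K}\sum_{k<K}\beta_k\|\nabla\bar\alpha(\theta^i_k)\|^2\le C_0(1-\lambda)^2.\tag{6}$$
*In particular:*

*(a) with the TD(1) critic, $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|=0$ for all $i$, w.p.1;*

*(b) for each $\epsilon>0$ and every $\lambda<1$ close enough to one, the TD(λ) critic gives $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|<\epsilon$ for all $i$, w.p.1.*

*Proof:* Constants may depend on $\lambda$ unless we say otherwise.

***Step 1: Consensus.*** We construct vectors $y_k$, deterministic diagonal matrices $C^{-1}I\le\Phi^i_k\le I$ that do not depend on $\lambda$, and deterministic numbers $b_k\ge\beta_k$ such that
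$$y_{k+1}=y_k+\sum_i\beta^i_k\Phi^i_ks^i_k,\tag{7}$$
$$\|\theta^i_k-y_k\|+\|\theta^i_{k+1}-\theta^i_k\|\le b_k,\qquad\sum_kb_k^2<\infty,\qquad\sum_{k<K}b_k=O(S_K).\tag{8}$$

Since the weights are diagonal, we treat one coordinate at a time. Stack that coordinate of $\theta^i_k,\dots,\theta^i_{k-B_0}$, for all $i$, into a vector $\Theta_k$, with $\theta^i_k=\theta^i_0$ for $k<0$. Then (5) reads $\Theta_{k+1}=M_k\Theta_k+g_k$, where $M_k$ is deterministic and stochastic. The vector $g_k$ carries the steps $\beta^i_ks^i_k$ in the undelayed positions, and $g_k=O(\beta_k)$ by C(b).

By Assumption B, the influence of an undelayed entry persists at each agent it has reached, and crosses each outgoing edge within $B+2B_0+1$ steps. (Enlarge $B$ to cover the first transmissions.) Each step retains at least a fraction $\omega$ of this influence. So, with $\ell=N(B+2B_0+1)$, every undelayed column of $M_{k+\ell-1}\cdots M_k$ has all entries at least $\omega^\ell$.

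Such a product contracts the *spread* of a vector, its largest entry minus its smallest, by the factor $1-\omega^\ell$. A stochastic matrix never raises the largest entry or lowers the smallest. Hence $M_l\cdots M_k\to\mathbf 1\pi_k$ as $l\to\infty$, for a distribution $\pi_k=\pi_{k+1}M_k$ whose undelayed entries are at least $\omega^\ell$.

Taking $\pi_k\Theta_k$ as the coordinate of $y_k$ gives (7). Both distances in (8) are bounded, coordinatewise, by the spread of $\Theta_k$ plus $O(\beta_k)$. By the contraction we may therefore take, for some $\varrho\in(0,1)$,
$$b_k=C\Big(\varrho^k\max_{i,j}\|\theta^i_0-\theta^j_0\|+\sum_{l\le k}\varrho^{k-l}\beta_l\Big).$$
This sequence satisfies (8). In particular, $\theta^i_k-\theta^j_k\to0$.

***Step 2: Averaging.*** In Steps 2–4 we fix an agent and drop its index, except on $\beta^i_k$. In an expression indexed by $k$, functions of $\theta$ are evaluated at $\theta_k$.

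Replacing one transition at a time and using (8) gives the following fact.

> **(F)** For fixed $l$, the law of $(W_{k+1},\dots,W_{k+l})$ given $\mathcal F_k$ is within $Cl(b_k+\dots+b_{k+l})=o(1)$, in total variation, of its law under the frozen matrix $P_{\theta_k}$.

So for large $k$, the next $L+1$ steps visit $x^*$ with conditional probability at least $\epsilon_0/(2L)$. The time since the last visit, or since the start, thus has a geometric tail uniformly in $k$. The TD(1) trace grows at most linearly in that time, and the TD(λ) trace is bounded. In both cases $\sup_kE\|z_k\|^2<\infty$.

Write $\xi_k\approx\zeta_k$ if, for some $C$ and all deterministic nonincreasing weights $w_k\ge0$,
$$E\sup_K\Big\|\sum_{k<K}w_k(\xi_k-\zeta_k)\Big\|\le C\Big(\sum_kw_k^2\Big)^{1/2}.$$
Suppose $\xi_k$ is $\mathcal F_{k+1}$-measurable and bounded in $L^2$, and $\sum_kE\delta_k^2<\infty$. Then
$$\xi_k\approx E_k\xi_k,\qquad\xi_k\approx\xi_{k+1},\qquad\delta_k\xi_k\approx0.\tag{9}$$
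The first rule is Doob's inequality, and the third is Cauchy–Schwarz. The second follows from
$$\sum_{k<K}w_k(\xi_{k+1}-\xi_k)=w_K\xi_K-w_0\xi_0+\sum_{k<K}(w_k-w_{k+1})\xi_{k+1}$$
and $\sup_Kw_K^2\|\xi_K\|^2\le\sum_kw_k^2\|\xi_k\|^2$.

Call an adapted sequence $f_k$ *slow* if it is bounded by a constant and $\sum_kE\|f_{k+1}-f_k\|^2<\infty$. Regular functions of $\theta_k$ are slow by (8), and so are sums and products of slow sequences. We claim that every slow sequence of functions on $\mathcal X\times\mathcal U$ satisfies
$$f_k(W_{k+1})\approx\eta f_k,\tag{10}$$
$$z_kf_k(W_k)\approx\langle\phi,(I-P\Lambda)^{-1}f_k\rangle.\tag{11}$$

Indeed, for any slow $h_k$, the rules (9) give
$$h_k(W_k)\approx h_{k+1}(W_{k+1})\approx h_k(W_{k+1})\approx(Ph_k)(W_k).$$
Taking $h_k=R(f_k-\mathbf 1\eta f_k)$ and using (2) gives $f_k(W_k)\approx\eta f_k$. Taking $h_k=f_k$ then gives (10).

For (11), take $h_k=(I-P\Lambda)^{-1}f_k$, which is slow. By (9), the trace recursion in (4), and (10),
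$$\begin{aligned}z_kf_k(W_k)&=z_kh_k(W_k)-z_k(P\Lambda h_k)(W_k)\\
&\approx\big(z_{k+1}-\Lambda(W_{k+1})z_k\big)h_k(W_{k+1})=(\phi h_k)(W_{k+1})\approx\langle\phi,h_k\rangle.\end{aligned}$$

***Step 3: The critic's target.*** In this step the constants in $O(\cdot)$ do not depend on $\lambda$. The matrix $T=(I-P\Lambda)^{-1}(I-P)$ satisfies
$$T=I-\mathbf 1\nu\ \text{ for TD(1)},\qquad T=I-\mathbf 1\eta+O(1-\lambda)\ \text{ for TD}(\lambda).\tag{12}$$
The first identity is (1). For the second, $I-T=(1-\lambda)(I-\lambda P)^{-1}P$ is stochastic, so $\|T\|_\infty\le2$. By (2), any $f$ equals $\mathbf 1\eta f+(I-P)h$ with $h=O(\|f\|)$, and then $(I-T)f=\mathbf 1\eta f+(1-\lambda)TPh$.

Define the matrix $G$ by $Gr=\langle\phi,T(r'\phi)\rangle$. By (12) and D(a), there is $\lambda_0<1$ such that $r'Gr\ge\frac\kappa2\|r\|^2$ for all $\theta$, all $r$ and all $\lambda\in[\lambda_0,1]$. Hence
$$\bar r=G^{-1}\langle\phi,TQ\rangle$$
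is regular, and is bounded uniformly in these $\lambda$.

By construction, $T(Q-\bar r'\phi)$ is orthogonal to $\phi$, and hence to $\psi$. Constants are also orthogonal to $\psi$. So (12) and (3) give
$$\langle\psi,\bar r'\phi\rangle=\nabla\bar\alpha+O(1-\lambda).\tag{13}$$

***Step 4: The critic's error.*** Let $\bar z=\langle\phi,(I-P\Lambda)^{-1}\mathbf 1\rangle$, and fix $M\ge1$ with $M^2\ge2\sup_\theta\|\bar z\|^2/\kappa$. Put
$$a_k=\alpha_k-\bar\alpha(\theta_k),\qquad\tilde r_k=r_k-\bar r(\theta_k),\qquad e_k=(Ma_k,\tilde r_k),$$
$$v_k=\sqrt{1+\|e_k\|^2},\qquad\hat e_k=e_k/v_k,\qquad\Delta_k=\|e_{k+1}-e_k\|/v_k.$$
By (4) and (8),
$$e_{k+1}-e_k=\gamma_kH_k+O(b_k),\qquad H_k=\big(M(c(W_{k+1})-\alpha_k),\ d_kz_k\big).$$
Since $\|H_k\|\le Cv_k(1+\|z_k\|)$, we have $\sum_kE\Delta_k^2\le C\sum_k(\gamma_k^2+b_k^2)<\infty$.

The unit vector $(1,e_k)/v_k$ moves by at most $2\Delta_k$ in one step. Therefore $1/v_k$ and $\hat e_k$ are slow, and so are $\alpha_k/v_k$ and $r_k/v_k$. This is what replaces a bound on the critic.

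We have $E_kd_k=f_k(W_k)$, where $f_k=(I-P)(Q-r_k'\phi)-a_k\mathbf 1$, and $f_k/v_k$ is slow. Also $\langle\phi,(I-P\Lambda)^{-1}f_k\rangle=-G\tilde r_k-a_k\bar z$. Applying (9)–(11), with the slow components of $\hat e_k$ absorbed into the functions, gives
$$\frac{\hat e_k'H_k}{v_k}\approx-\frac{M^2a_k^2+\tilde r_k'G\tilde r_k+a_k\tilde r_k'\bar z}{v_k^2}\le-\frac\kappa4\|\hat e_k\|^2.$$
The inequality uses $|a_k\tilde r_k'\bar z|\le\frac\kappa4\|\tilde r_k\|^2+\frac12M^2a_k^2$.

From $\ln(1+t)\le t$ we get $\ln v_{k+1}-\ln v_k\le\hat e_k'(e_{k+1}-e_k)/v_k+\Delta_k^2$. Thus, for some $\xi_k\approx0$,
$$\frac\kappa4\gamma_k\|\hat e_k\|^2\le\ln v_k-\ln v_{k+1}+Cb_k\|\hat e_k\|+\Delta_k^2+\gamma_k\xi_k.\tag{14}$$

Multiply (14) by $\rho_k=\sup_{l\ge k}\beta^i_l/\gamma_l$, which decreases to zero, and sum over $k<K$. The terms on the right behave as follows.

- The logarithms contribute at most $\rho_0\ln v_0$, since $\ln v_k\ge0$.
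- The terms in $b_k$ contribute $o(S_K)$, by (8) and $\|\hat e_k\|\le1$.
- The last two terms have bounded partial sums w.p.1, since $\sum_kE\Delta_k^2<\infty$ and $\rho_k\gamma_k$ is nonincreasing and square summable.

As $\rho_k\gamma_k\ge\beta^i_k$, we obtain $\sum_{k<K}\beta^i_k\|\hat e_k\|^2=o(S_K)$. By Cauchy–Schwarz, for every agent $i$,
$$\sum_{k<K}\beta^i_k\|\hat e^i_k\|=o(S_K)\quad\text{w.p.1}.\tag{15}$$

***Step 5: Ascent.*** The function $\bar s_\theta=\Gamma(\bar r)(\bar r'\phi)\psi$ is regular. By C(b),
$$\|s^i_k-\bar s_{\theta^i_k}(W^i_{k+1})\|\le C\min(1,\|e^i_k\|)\le C\|\hat e^i_k\|.\tag{16}$$
Since $\nabla\bar\alpha$ is regular, (7), (8) and (16) give
$$\bar\alpha(y_{k+1})-\bar\alpha(y_k)=\sum_i\beta^i_k\big(m^i_k+\zeta^i_k+O(\|\hat e^i_k\|+b_k)\big),\tag{17}$$
where, with $\theta=\theta^i_k$,
$$m^i_k=\nabla\bar\alpha(\theta)'\Phi^i_k\,\eta_\theta\bar s_\theta,\qquad\zeta^i_k=\nabla\bar\alpha(\theta)'\Phi^i_k\big(\bar s_\theta(W^i_{k+1})-\eta_\theta\bar s_\theta\big).$$

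The matrices $\Phi^i_k$ need not be slow, so we average $\zeta^i_k$ directly. Fix $l$. For $k\ge l$,
$$\zeta^i_k-E_{k-l}\zeta^i_k=\sum_{j=0}^{l}(E_{k+1-j}-E_{k-j})\zeta^i_k.$$
For each $j$, the summands form a bounded martingale difference sequence, so their series with weights $\beta^i_k$ converges w.p.1. Since $\Phi^i_k$ is deterministic, (8) and (F) give
$$|E_{k-l}\zeta^i_k|\le C\big\|P^{\,l+1}_{\theta^i_{k-l}}-\mathbf 1\eta_{\theta^i_{k-l}}\big\|_\infty+o(1)\qquad(k\to\infty),\tag{18}$$
with $C$ independent of $l$. As $l$ is arbitrary, D(c) yields $\sum_{k<K}\beta^i_k\zeta^i_k=o(S_K)$ w.p.1.

Now sum (17). Since $\bar\alpha$ is bounded, (8) and (15) leave
$$\sum_{k<K}\sum_i\beta^i_km^i_k=o(S_K)\quad\text{w.p.1}.$$
The factor $\Gamma(\bar r)$ is bounded above and away from zero, uniformly in $\theta$ and $\lambda$. So (13) and $C^{-1}I\le\Phi^i_k\le I$ give, with $C$ independent of $\lambda$,
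$$m^i_k\ge C^{-1}\|\nabla\bar\alpha(\theta^i_k)\|^2-C(1-\lambda)^2.$$
The gradients of different agents differ by $O(b_k)$, and (6) follows. Since $S_K\to\infty$, (6) implies $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|\le\sqrt{C_0}\,(1-\lambda)$, which proves (a) and (b). ∎

Assumption D(c) was used only after (18), and it can be omitted in two cases.

- *The $\Phi^i_k$ do not depend on $k$.* Then $\zeta^i_k\approx0$ by (10). This covers a single agent, and constant weights without delays.
- *The parameters stay bounded.* The norm $\|P_\theta^l-\mathbf 1\eta_\theta\|_\infty$ is continuous in $\theta$ and decreases to zero in $l$. By Dini's theorem it does so uniformly on compact sets. Hence the conclusions hold almost surely on the event that the parameters are bounded.

## IV. COUNTEREXAMPLES

**Proposition IV.1** *For each of the three parts of Assumption D, there is an instance with the TD(1) critic and the features of [1] such that:*

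- *Assumptions A and B, the repaired Assumption C of [1], and the other two parts of Assumption D hold;*
- *$\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|>0$ with positive probability.*

The next three subsections give the proof. In all of them $n=2$ and $\Gamma(r)=1/(1+\|r\|)$. The agents share stepsizes $\beta_k,\gamma_k$, which depend on a small $\varepsilon\in(0,1]$ and satisfy $\sum_k(\beta_k/\gamma_k)^4<\infty$. We again write $S_K=\sum_{k<K}\beta_k$. Each critic starts from $z_0=0$, $\alpha_0=\bar\alpha(\theta_0)$ and $r_0=\bar r(\theta_0)$.

Steps 2–4 use the network only through (8), and Step 2 does not use the variance bound. The constants in (9)–(11) and (14) depend on the stepsizes and slow sequences only through upper bounds. Hence the constants below do not depend on $\varepsilon$, or on the starting value $t_0$ introduced later.

### A. Degenerate features

Take one agent, one state, actions $u\in\{\pm1\}^2$ and reward $c(u)=u_1+u_2$. The last feature vanishes identically, and we keep its coefficient at zero. Let $\mu_\theta(u)\propto\exp(\sigma(\theta)'u)$, where $\sigma$ is smooth, has compact support, and on the closed unit disc equals
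$$\sigma(\theta)=\big(\theta_1,\ \theta_2(1-\theta_1^2-\theta_2^2/3)/10\big).$$
Assumptions A, B, D(b) and D(c) hold. We have $\bar\alpha=\tanh\sigma_1+\tanh\sigma_2$, so on the disc
$$\partial\bar\alpha/\partial\theta_1\ge\operatorname{sech}^2(1)-\tfrac1{10}>0.3.$$
It suffices to show that, with positive probability, $\theta_k$ never leaves the disc.

Put $D=1-\|\theta\|^2$. On the open disc, the Jacobian $J$ of $\sigma$ has determinant $D/10$, and $\psi=J'(u-\tanh\sigma)$. Hence $\eta\big((e'\psi)^2\big)\ge D^2\|e\|^2/C$ for all $e$. The critic's target is
$$\bar r=J^{-1}(1,1)'=\big(1,\ (10+2\theta_1\theta_2)/D\big)'.$$
It satisfies $\bar r'\psi=c-\bar\alpha$ and $\|\bar r\|\ge9/D$, and its derivative is $O(D^{-2})$.

Take $\theta_0=0$ and
$$\gamma_k=\frac{\varepsilon}{(k+2)^{2/3}},\qquad\beta_k=\frac{\varepsilon^2}{(k+2)\ln(k+2)}.$$
In this subsection let $e_k=r_k-\bar r(\theta_k)$ and $D_k=D(\theta_k)$. Let $\tau$ be the first $k$ with $\|e_k\|>1$.

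If $k<\tau$ and $D_k>0$, then $r_k'\psi$ is bounded while $\Gamma(r_k)\le D_k/8$. So $\theta$ moves by at most $C\beta_kD_k$, and $D_{k+1}\ge(1-C\beta_k)D_k$. For small $\varepsilon$, induction gives
$$D_k\ge\frac1{C\ln(k+2)}>0\qquad\text{for }k\le\tau.$$

For $k<\tau$, the target therefore moves by $O(\beta_k/D_k)=O(\gamma_k)$, and $d_kz_k$ is bounded. So $1\{k<\tau\}e_k$ is slow, as is $\alpha_k$. Since $E_kd_k=\bar\alpha(\theta_k)-\alpha_k-e_k'\psi(W_k)$, (9) and (11) with $\Lambda=0$ give
$$1\{k<\tau\}\,e_k'z_kd_k\approx-1\{k<\tau\}\,\eta\big((e_k'\psi)^2\big).$$
Hence, for some $\xi_k\approx0$ and all $k<\tau$,
$$\begin{aligned}\|e_{k+1}\|^2-\|e_k\|^2&\le-\frac{\gamma_kD_k^2\|e_k\|^2}{C}+\frac{C\beta_k\|e_k\|}{D_k}+C\gamma_k^2+\gamma_k\xi_k\\&\le\frac{C\beta_k^2}{\gamma_kD_k^4}+C\gamma_k^2+\gamma_k\xi_k.\end{aligned}$$
Summing gives $\Pr(\tau<\infty)\le E\sup_{k\le\tau}\|e_k\|^2\le C\varepsilon$. This is less than one for small $\varepsilon$, so D(a) cannot be deleted.

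### B. Resonance with the schedule

Let $q_t$, $t\in\mathbb R$, be a smooth periodic family of positive distributions on three points, with Fisher information one. A small circle in the open simplex, parametrized by Fisher arc length, is such a family.

There are two states, $x^*=0$ and $1$. At state $x$ an action has three independent components:

- $u_1\sim q_{\theta_2}$;
- $u_2\sim q_{h_x'\theta}$, where $h_0=(-1,5)'$ and $h_1=(-1,7)'$;
- $u_3$, which is "stay" with probability $\delta=1/(2+e^{\theta_1})$ and "switch" otherwise, and which determines the next state.

Choose a reward depending only on $u_1$ whose mean $g(t)$ under $q_t$ has derivative $\dot g(0)>0$. Then $\bar\alpha(\theta)=g(\theta_2)$, and both states have stationary probability $1/2$. The covariance of $\psi$ at state $x$ is
$$F_x=\operatorname{diag}(O(\delta),1)+h_xh_x',$$
with a nonnegative first diagonal term. Assumptions A and D(a) follow, with $L=2$ and $\epsilon_0=1/4$.

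By (13), the first two components of $\bar r$ solve $\frac12(F_0+F_1)r=(0,\dot g(\theta_2))'$. They therefore equal $\dot g(\theta_2)(3,\frac12)'+O(\delta)$. Up to $O(\delta)$, the mean of $\bar s_\theta$ is then $\Gamma(\bar r)\dot g(\theta_2)$ times $(\frac12,-2)'$ at state $0$, and the same factor times $(-\frac12,4)'$ at state $1$. The example rests on the identity
$$\tfrac23\big(\tfrac12,-2\big)+\tfrac13\big(-\tfrac12,4\big)=\big(\tfrac16,0\big).\tag{19}$$

Take two agents, no delays, and $A^{ij}_k=p^j_kI$. Here $(p^1_k,p^2_k)$ is $(\frac23,\frac13)$ for even $k$ and $(\frac13,\frac23)$ for odd $k$, so B and D(b) hold. Start the agents at states $0$ and $1$ respectively, both with "switch" and with $\theta_0=(t_0,0)'$. Let $\gamma_k=\varepsilon(k+1)^{-0.6}$ and $\beta_k=\varepsilon(k+1)^{-0.9}$. Then
$$y_k=\sum_jp^j_k\theta^j_k,\qquad y_{k+1}=y_k+\beta_k\sum_jp^j_{k+1}s^j_k,\tag{20}$$
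and (8) holds with $b_k=C\beta_k$.

In (14), bound $Cb_k\|\hat e_k\|$ by $\frac\kappa8\gamma_k\|\hat e_k\|^2+C\beta_k^2/\gamma_k$. Since $v_0=1$ and $\sum_k\beta_k^2/\gamma_k\le C\varepsilon$, summing gives $E\sum_k\gamma_k\|\hat e_k\|^2\le C\varepsilon$. By Cauchy–Schwarz, $E\sum_k\beta_k\|\hat e_k\|\le C\varepsilon$.

Let $\tau$ be the first time at which either agent draws "stay". For $k<\tau$, the agent at state $0$ at time $k+1$ has weight $\frac23$, and the other is at state $1$. So (19) and (20) give, for $K\le\tau$,
$$y_K=y_0+\sum_{k<K}\beta_k\Big[\Gamma(\bar r(y_k))\,\dot g(y_{k,2})\big(\tfrac16,0\big)'+O(e^{-y_{k,1}})\Big]+Z_K.\tag{21}$$
The remainder $Z_K$ collects the critic errors (16), a martingale with increments $O(\beta_k)$, and terms $O(\beta_k^2)$ from replacing $\theta^j_k$ by $y_k$. Hence $E\sup_{K\le\tau}\|Z_K\|\le C\varepsilon$.

Choose $a\in(0,1)$ with $\dot g\ge a$ on $[-2a,2a]$, and put $a_1=\frac a6\inf_\theta\Gamma(\bar r)>0$. Fix $\varepsilon$ so that, for every $t_0$, the event $\Omega_0=\{\sup_{K\le\tau}\|Z_K\|\le a\}$ has probability at least $\frac12$. Since $S_k$ grows like $k^{0.1}$, the sum
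$$\Sigma=\sum_k\exp(2-t_0-a_1S_k)$$
is finite and tends to zero as $t_0\to\infty$.

For large $t_0$, induction in (21) shows that on $\Omega_0$, for all $K\le\tau$,
$$|y_{K,2}|\le2a,\qquad y_{K,1}\ge t_0-2+a_1S_K.\tag{22}$$
Indeed, while (22) holds, the $O(\cdot)$ terms in (21) total at most $C\Sigma\le a$.

The probability that, for some $K$, (22) holds and an agent draws "stay" at time $K+1$ is at most $C\Sigma$. For large $t_0$ this is at most $\frac14$. So with probability at least $\frac14$, we have $\tau=\infty$ and (22) holds forever. On that event $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|\ge a$. Thus D(c) cannot be deleted.

### C. State-dependent weights

In the previous example remove $u_3$, and let each agent's next state be an independent fair coin. Now A, D(a) and D(c) hold. If the agents' states at time $k$ differ, give weight $p^j_k=\frac56$ to the agent at state $0$ and $\frac16$ to the other. Otherwise use equal weights. Assumption B still holds.

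The expected weight on state $0$ is $\frac14+\frac12\cdot\frac56=\frac23$. Equation (20) and the bound $b_k=C\beta_k$ are unchanged. Hence (21) holds with $\tau=\infty$ and without the $O(\cdot)$ term. With probability at least $\frac12$, we have $|y_{K,2}|\le a$ for all $K$, and so $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|\ge a$. Thus D(b) cannot be deleted, and the proof of Proposition IV.1 is complete. ∎

A different failure under state-dependent communication, in which the agents stop communicating, appears in [14]. Here they communicate at every step.

## V. CONCLUSIONS

With uniformly independent features, a deterministic schedule and uniform mixing added to the repaired assumptions of [1], the D-AC convergence theorem has a short direct proof. A logarithmic potential replaces the stability and tracking theory for the critic, and a telescoping identity replaces the analysis of the trace process. Deleting any of the three added hypotheses makes the TD(1) conclusion false. In particular, communication that depends on the agents' positions, as in the experiments of [1], is not covered and needs further conditions.
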